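\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{case}{Case}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title[Mercerian theorem]{A Mercerian theorem for the saddlepoint approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a density on $\R$ whose support is unbounded above and whose moment generating function is finite on the positive half line. We prove that if its ratio to its saddlepoint approximation has a finite positive limit in the upper tail, then the limit is $1$, the Esscher transforms are asymptotically normal, and the density has a Gaussian tail in the sense of Balkema, Kl\"uppelberg and Resnick. No smoothness or convexity is assumed. Under growth conditions on the variance of the Esscher transform, Hayman's formula for coefficients and Esscher's formula for tails also force asymptotic normality. For a superlinear $C^2$ exponent with positive second derivative, we obtain a necessary and sufficient condition for the sharp Abelian formula for the Laplace transform.
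\end{abstract}
\maketitle

\section{Introduction}

Let $X$ be a nondegenerate real random variable with law $P$, and put
\[
\Phi(t):=\E[\exp(tX)],\qquad t^{+}:=\sup\{t:\Phi(t)<\infty\}.
\]
We suppose that $t^+>0$. For $0<t<t^{+}$ the Esscher transform of $P$ is the law $P_t(dx):=e^{tx}P(dx)/\Phi(t)$. Its mean, variance and third centered moment are written $m(t)$, $s^{2}(t)$ and $\mu_3(t)$. The saddlepoint approximation to $P$ is the function
\begin{equation}\label{phat}
\hat p(x):=\frac{\Phi(t)e^{-tx}}{\sqrt{2\pi}\,s(t)},\qquad x=m(t).
\end{equation}

This approximation was designed for sums of many variables, but it is often asymptotically exact in the tail of a single one. For densities this goes back to Daniels \cite{D54}; see also Jensen \cite{J88}. Barndorff-Nielsen and Kl\"uppelberg \cite{BNK} proved it for the densities with Gaussian tails of \cite{BKR93}. The corresponding statement for power series is Hayman's formula \cite{H56}, and for tail probabilities it is the strong Tauberian theorem of Feigin and Yashchin \cite{FY}. Sharp Abelian theorems, which approximate $\Phi$ in terms of the density, are given in \cite{BKS} and by Biret, Broniatowski and Cao \cite{BBC}. They are used in the study of extreme deviations \cite{BC}.

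In each of \cite{BNK,H56,FY,BKS,BBC}, regularity hypotheses make $P_t$ nearly Gaussian, and the asymptotic formula follows. This paper proves that the formulas themselves force the Gaussian behavior. Suppose that $t^+=\infty$ and that $X$ is unbounded above, with density $p$. If $\pi_t$ is the density of $P_t$, then
\begin{equation}\label{ratio}
p(m(t))/\hat p(m(t))=\sqrt{2\pi}\,s(t)\,\pi_t(m(t)).
\end{equation}
We show that if this single value of the standardized density converges to any finite positive limit, then the standardized density converges locally uniformly to the normal one. As a consequence, the known sufficient condition for tail exactness is also necessary. A result which derives regularity from the convergence of the ratio of a function to a transform of it is called Mercerian; see Chapter 5 of \cite{BGT}. Here the transform $p\mapsto\hat p$ is nonlinear.

The main tool is a monotonicity formula along exponential families (Lemma \ref{Lmono}). It is combined with an a priori bound on the skewness, the functional Blaschke--Santal\'o inequality, and a local analysis near the Gaussian family.

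\section{Notation and hypotheses}

We write $\gamma$ and $G$ for the standard normal density and distribution function. If $\mathcal X_t$ has law $P_t$, we put $Z_t:=(\mathcal X_t-m(t))/s(t)$. A positive function $\sigma$ is \emph{self-neglecting} if, as $x\to\infty$, $\sigma(x)=o(x)$ and $\sigma(x+y\sigma(x))/\sigma(x)\to1$ locally uniformly in $y\in\R$.

Fix $t_*\in(0,t^+)$ and define
\[
\tau(t):=\int_{t_*}^{t}s(v)\,dv,\qquad
d(t):=\begin{cases}t&\text{if }t^+=\infty,\\ t^+-t&\text{if }t^+<\infty.\end{cases}
\]
Thus $\tau$ is the arc length for the Fisher information. Our standing hypothesis is
\begin{equation}\label{N}
\lim_{t\uparrow t^+}\tau(t)=\infty\qquad\text{and}\qquad\limsup_{t\uparrow t^+}d(t)s(t)=\infty .
\end{equation}
We say that $X$ has a \emph{light tail} if $t^+=\infty$ and $X$ is unbounded above. This is the setting of \cite{BBC}. Hypothesis (\ref{N}) holds automatically for a light tail (Lemma \ref{Lcases}). It also holds whenever $d(t)s(t)\to\infty$.

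The three classical forms of the saddlepoint formula are the following. In each of them $c\in(0,\infty)$ is an unspecified constant.

\begin{case}\label{C1}\textbf{Densities.} The law $P$ has a density $p$ on a left neighborhood of $\lim_{t\uparrow t^+}m(t)$, and $p(m(t))\sim c\,\hat p(m(t))$ as $t\uparrow t^+$.
\end{case}

\begin{case}\label{C2}\textbf{Coefficients.} The variable $X$ is integer valued, $s(t)\to\infty$, and $P(X=n)\sim c\,\hat p(n)$ as $n\to\infty$.
\end{case}

\begin{case}\label{C3}\textbf{Tails.} As $t\uparrow t^+$, we have $ts(t)\to\infty$ and $P(X>m(t))\sim c\,\hat p(m(t))/t$.
\end{case}

They are all contained in one weaker condition. When $\tau$ is used as the parameter, we write $m_\tau$, $s_\tau$ and $P^\tau$ for $m(t)$, $s(t)$ and $P_t$. Put
\[
I(x):=tx-\log\Phi(t)\quad\text{for }x=m(t),\qquad \nu(dx):=e^{I(x)}P(dx).
\]
The condition is
\begin{equation}\label{H}
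\lim_{\tau\to\infty}\nu\big((m_\tau,m_{\tau+h}]\big)=\frac{c\,h}{\sqrt{2\pi}}\qquad\text{for every }h>0 .
\end{equation}
Since $e^{I(x)}\hat p(x)\,dx=d\tau/\sqrt{2\pi}$, this is the relation $P(dx)\sim c\,\hat p(x)dx$ after local averaging. In coding theory $\nu$ and $d\tau$ are the measures of Shtarkov and of Jeffreys. Their total masses are compared in \cite{GH}.

\begin{example}\label{Ex}
For the gamma law with shape $\alpha$, the ratio $p/\hat p$ is a constant smaller than $1$, the skewness of $P_t$ is $2/\sqrt\alpha$, and $d(t)s(t)=\sqrt\alpha$. For the inverse Gaussian law $p=\hat p$, the skewness tends to infinity, and $\tau$ is bounded above. So (\ref{N}) cannot be dropped from Theorems \ref{T1} and \ref{T2} below.
\end{example}

\section{Mercerian-type theorems}

The main result applies to an arbitrary law satisfying (\ref{N}).

\begin{theorem}\label{T1}
Assume (\ref{N}), as is the case for every light tail. Then (\ref{H}) holds for some $c\in(0,\infty)$ if and only if
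\[
\mu_3(t)/s^3(t)\longrightarrow0\qquad\text{as }t\uparrow t^+ .
\]
In that case $c=1$ and $\E e^{\lambda Z_t}\to e^{\lambda^2/2}$ for every real $\lambda$. In particular $Z_t$ converges to the standard normal law, with all its moments.
\end{theorem}

For the classical formulas this gives the following.

\begin{theorem}\label{T2}
Assume (\ref{N}). In each of Cases \ref{C1}, \ref{C2} and \ref{C3} we have $c=1$, and $Z_t$ converges to the standard normal law with all its moments. In Case \ref{C2}, moreover,
\begin{equation}\label{LLT}
\sup_{n\in\mathbb Z}\left|s(t)P_t(\{n\})-\gamma\Big(\frac{n-m(t)}{s(t)}\Big)\right|\longrightarrow0\qquad\text{as }t\uparrow t^+ .
\end{equation}
\end{theorem}

\begin{remark}
A power series with nonnegative coefficients is called strongly Gaussian when the associated laws satisfy $s(t)\to\infty$ and (\ref{LLT}). Hayman's formula is a known consequence of this property \cite{H56,FM}. By Theorem \ref{T2}, the two are equivalent for entire series with $s(t)\to\infty$.
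\end{remark}

We can also identify the light tailed densities for which the approximation is exact in the tail.

\begin{theorem}\label{T3}
Let $X$ have a light tail, and a density $p$ in a neighborhood of $+\infty$. The following are equivalent.
\begin{enumerate}
\item[(i)] The ratio $p(x)/\hat p(x)$ has a finite positive limit as $x\to\infty$.
\item[(ii)] $p(x)\sim\hat p(x)$ as $x\to\infty$.
\item[(iii)] $s(t)\pi_t(m(t)+ys(t))\to\gamma(y)$ locally uniformly in $y$ as $t\to\infty$.
\item[(iv)] $p\sim e^{-g}$, where $g$ is $C^2$ near $+\infty$, $g''>0$, and $1/\sqrt{g''}$ is self-neglecting.
\end{enumerate}
\end{theorem}

\begin{remark}
Condition (iv) defines the densities with Gaussian tails. That it implies the other three is due to \cite{BKR93,BNK}; the new implication is from (i) to (iv). Likewise, it is known that vanishing skewness implies asymptotic normality. The possible limit laws of $P_t$ and their domains of attraction are determined in \cite{BKR99,BKR03}. Daniels \cite{D80} and Bl\ae sild and Jensen \cite{BJ} showed that only the normal, gamma and inverse Gaussian laws have a renormalized saddlepoint approximation which is exact for every sample size. Their method expands in the sample size, which here is equal to one.
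\end{remark}

Finally we prove the converse of the sharp Abelian theorem. For a $C^2$ function $g$ with $g''>0$ and $g'\to\infty$, let $\psi$ be the inverse of $g'$. Following \cite{BBC}, put
\[
\sigma:=1/\sqrt{g''},\qquad \hat x:=\psi(t),\qquad\hat\sigma:=\sigma(\hat x),\qquad K(x,t):=tx-g(x).
\]

\begin{theorem}\label{T4}
Let $X$ have a density $p\sim e^{-g}$ near $+\infty$, where $g$ is $C^2$, $g''>0$ and $g'\to\infty$. Then
\begin{equation}\label{Abel}
\Phi(t)\sim c\,\sqrt{2\pi}\,\hat\sigma\,e^{K(\hat x,t)}\qquad\text{as }t\to\infty
\end{equation}
holds for some $c\in(0,\infty)$ if and only if $\sigma$ is self-neglecting. In that case $c=1$.
\end{theorem}

\begin{remark}
Theorem 2 of \cite{BBC} gives (\ref{Abel}) with $c=1$ for smooth subclasses of regularly or rapidly varying $g'$. Sufficiency of self-neglect is in \cite{BKR93,BKS}. The new part of Theorem \ref{T4} is necessity.
\end{remark}

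Theorems \ref{T1} to \ref{T3} rest on Lemmas \ref{Lskew} to \ref{Lhalf}, and Theorem \ref{T4} on Lemma \ref{LW}.

\section{Appendix: Proofs}

The letter $C$ denotes a constant which may change from line to line. Put $a_X(\tau):=\frac12\E Z^3$, where $Z=Z_t$ and $\tau=\tau(t)$. With primes denoting derivatives in $\tau$, differentiation of the cumulants gives
\begin{equation}\label{diff}
t'=\frac1s,\qquad m'=s,\qquad s'=a_Xs,\qquad a_X'=\frac{\E Z^4-3}{2}-3a_X^2 .
\end{equation}
Pearson's inequality $\E Z^4\ge1+(\E Z^3)^2$ then yields
\begin{equation}\label{trig}
s''+s\ge0 .
\end{equation}
Also $\frac{d}{d\tau}P^\tau(B)=\E[Z\,1_{\{\mathcal X_t\in B\}}]$ for every Borel set $B$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{hell}
\big|\sqrt{P^{\tau+h}(B)}-\sqrt{P^\tau(B)}\big|\le|h|/2 .
\end{equation}

The first Lemma is the a priori bound which replaces regularity hypotheses.

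\begin{lemma}\label{Lskew}
Suppose that $\tau(t)\to\infty$ and that $\liminf_{\tau\to\infty}\nu((m_\tau,m_{\tau+h}])>h^2$ for some $h\in(0,1)$. Then $a_X$ is bounded on $[0,\infty)$.
\end{lemma}

\begin{proof}
Let $B:=(m_{\tau+h},m_{\tau+2h}]$ and $L_u:=dP^u/dP$. For $x=m_u\in B$,
\[
e^{I(x)}=L_u(x)\le L_\tau(x)+\int_\tau^{\tau+2h}\frac{|x-m_v|}{s_v}L_v(x)\,dv .
\]
Integrating over $B$ and using (\ref{hell}), we get
\[
\nu(B)\le P^\tau(B)+\int_\tau^{\tau+2h}\sqrt{P^v(B)}\,dv\le\big(\sqrt{P^\tau(B)}+h\big)^2 .
\]
Hence $P^\tau(B)$ is bounded away from $0$ for large $\tau$, and Chebyshev's inequality gives $m_{\tau+h}-m_\tau\le Cs_\tau$. The interval $(m_{\tau-2h},m_{\tau-h}]$ gives $m_\tau-m_{\tau-h}\le Cs_\tau$ in the same way. On the other hand, (\ref{trig}) implies $s_{\tau+u}\ge s_\tau(\cos u+a_X(\tau)\sin u)$ for $|u|\le1$. Therefore
\[
|m_{\tau\pm h}-m_\tau|\ge s_\tau\big(\sin h\pm a_X(\tau)(1-\cos h)\big),
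\]
which bounds $a_X(\tau)$ on both sides.
\end{proof}

\begin{lemma}\label{Lcases}
A light tail implies (\ref{N}). Under (\ref{N}), each of Cases \ref{C1}, \ref{C2} and \ref{C3} implies (\ref{H}) with the same $c$.
\end{lemma}

\begin{proof}
For a light tail, $P_t((-\infty,x])\to0$ for every $x$, and $m(t)\to\infty$. If $\tau$ were bounded, $P_t$ would converge in total variation by (\ref{hell}), which is impossible. If $ts(t)$ were bounded, then $m$ would be bounded, since $dm/dt=s^2$.

In Case \ref{C1}, (\ref{H}) is immediate. In Case \ref{C3}, put $\bar F(x):=P(X>x)$ and integrate by parts:
\[
\nu((x_1,x_2])=\int_{x_1}^{x_2}I'e^{I}\bar F\,dx-\big[e^I\bar F\big]_{x_1}^{x_2}.
\]
As $I'(m(t))=t$, the integrand is equivalent to $c/(\sqrt{2\pi}s)$. The boundary terms are $O(1/(ts))$, and (\ref{H}) follows.

In Case \ref{C2}, let $0<h<1$. By (\ref{trig}), $s'_{\tau+u}\cos u+s_{\tau+u}\sin u$ is nondecreasing on $[0,h]$. Thus $\cos u/s_{\tau+u}$ is a unimodal function of $x=m_{\tau+u}$. The sum of a nonnegative unimodal function over the integers of an interval is at least its integral minus its maximum. Since $s\to\infty$, we obtain
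\[
\liminf_{\tau\to\infty}\nu((m_\tau,m_{\tau+h}])\ge c\sin h/\sqrt{2\pi},
\]
which exceeds $h^2$ for small $h$. By Lemma \ref{Lskew}, $ds/dm=a_X$ is bounded. So the sum of $1/s$ over the integers of $(m_\tau,m_{\tau+h}]$ differs by $o(1)$ from its integral, which is $h$. This gives (\ref{H}).
\end{proof}

We now describe the limits of the family at the boundary. A \emph{profile} is a bounded continuous function $a$ on $\R$. Profiles carry the topology of locally uniform convergence. They are acted on by the shifts $S_ua:=a(u+\cdot)$ and by the reflection $a\mapsto-a(-\,\cdot)$. In analogy with (\ref{diff}), we attach to a profile the functions
\begin{gather*}
\varphi(u):=\int_0^ua,\qquad t_u:=\int_0^ue^{-\varphi},\qquad x_u:=\int_0^ue^{\varphi},\\
D(v,u):=\int_u^v\!\!\int_u^we^{\varphi(w)-\varphi(r)}\,dr\,dw .
\end{gather*}
Let $\Theta$ and $M$ be the open intervals described by $t_u$ and $x_u$. Define $\kappa$ on $\Theta$ by $\kappa(0)=0$ and $\kappa'(t_u)=x_u$, and let $\kappa=+\infty$ elsewhere. With $\kappa^*$ the Legendre transform,
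\begin{equation}\label{breg}
\kappa''(t_u)=e^{2\varphi(u)},\qquad D(v,u)=\kappa^*(x_v)-t_ux_v+\kappa(t_u).
\end{equation}
Suppose $|a|\le\Lambda$. Then $\Theta\supset(-1/\Lambda,1/\Lambda)$, and $(\kappa'')^{-1/2}$ is $\Lambda$-Lipschitz. Hence
\begin{equation}\label{kap}
4/9\le\kappa''(t)\le4\qquad\text{for }|t|\le1/(2\Lambda).
\end{equation}
From (\ref{kap}), and from $\varphi(w)-\varphi(r)\ge-\Lambda|w-r|$, we get respectively
\begin{equation}\label{Dlow}
D(v,0)\ge\frac{|x_v|}{2\Lambda}-\frac1{\Lambda^2},\qquad D(v,0)\ge\frac{|v|}{\Lambda}-\frac1{\Lambda^2}.
\end{equation}

A profile is called \emph{exact} if
\begin{equation}\label{exact}
\frac c{\sqrt{2\pi}}\int_\R e^{-D(v,u)}\,dv=1\qquad\text{for all }u\in\R .
\end{equation}
Let $Q_u$ be the image of the probability measure in (\ref{exact}) under $v\mapsto x_v$. By (\ref{breg}), $Q_0$ has cumulant function $\kappa$ on $\Theta$, and $Q_u$ is its Esscher transform with parameter $t_u$. It has mean $x_u$ and standard deviation $e^{\varphi(u)}$. After standardization it is the law $Q_0$ attached to $S_ua$. In particular (\ref{diff}) applies to this family, with $a$ in place of $a_X$.

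In Lemmas \ref{Lcomp} to \ref{Lhalf} we assume (\ref{N}) and (\ref{H}). Put $a_X(\tau):=a_X(0)$ for $\tau<0$. By Lemma \ref{Lskew} we may fix $\Lambda>0$ with $|a_X|\le\Lambda$. Let $\mathcal E$ be the set of exact profiles with $|a|\le\Lambda$. It is invariant under shifts and reflection. Let $\Omega$ be the set of limit points of $S_\tau a_X$ as $\tau\to\infty$. In estimates on $\mathcal E$, constants depend only on $\Lambda$ and $c$.

\begin{lemma}\label{Lcomp}
The set $\mathcal E$ is compact, the family $(S_\tau a_X)_{\tau\ge0}$ is relatively compact, and $\Omega$ is a nonempty, compact, shift invariant subset of $\mathcal E$.
\end{lemma}

\begin{proof}
By (\ref{kap}), each moment of $Q_0$ is bounded on $\mathcal E$. By (\ref{diff}), the elements of $\mathcal E$ are therefore uniformly Lipschitz. The set $\mathcal E$ is closed, by (\ref{Dlow}) and dominated convergence, so it is compact.

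For large $\tau$, the function $\kappa$ attached to $S_\tau a_X$ is the cumulant function of $Z$ on the interval in (\ref{kap}). So $a_X$ is Lipschitz too, and its shifts are relatively compact.

Let $S_{\tau_n}a_X\to a$ with $\tau_n\to\infty$, and let $D_n$ be attached to $S_{\tau_n}a_X$. At $x=m_{\tau_n+v}$ with $v\ge-\tau_n$ we have
\begin{equation}\label{tilt}
P^{\tau_n}(dx)=e^{-D_n(v,0)}\nu(dx).
\end{equation}
By (\ref{H}), the mass which $P^{\tau_n}$ gives to $(m_{\tau_n-U},m_{\tau_n+U}]$ tends to $\frac{c}{\sqrt{2\pi}}\int_{-U}^Ue^{-D(v,0)}dv$. By Chernoff's bound the remaining mass is at most $e^{-D_n(U,0)}+e^{-D_n(-U,0)}$. Letting $U\to\infty$ gives (\ref{exact}) at $u=0$. Since $\Omega$ is shift invariant, it holds at every $u$.
\end{proof}

The second half of (\ref{N}) is used only through the next Lemma.

\begin{lemma}\label{Lgrow}
Let $\epsilon\in\{-1,1\}$. There is no $U>0$ such that $\max\{\epsilon\varphi(U),\epsilon\varphi(-U)\}\ge1$ for all $a\in\Omega$.
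\end{lemma}

\begin{proof}
Otherwise $y_n:=\epsilon\log s_{nU}$ satisfies $\max\{y_{n+1},y_{n-1}\}\ge y_n+\frac12$ for large $n$. If $y_{n+1}\ge y_n+\frac12$ for one such $n$, the same holds for all later ones. So the increments of $y_n$ are eventually all at least $\frac12$, or eventually all at most $-\frac12$. As $a_X$ is bounded, there is $\lambda>0$ such that one of the inequalities
\[
s_{\tau+u}\ge C^{-1}e^{\lambda u}s_\tau,\qquad s_{\tau+u}\le Ce^{-\lambda u}s_\tau
\]
holds for all $\tau,u\ge0$. Recall that $dt=d\tau/s$. The first inequality gives $t^+-t\le C/s(t)$. The second gives $t^+=\infty$ and $t\le C/s(t)$. Both contradict (\ref{N}).
\end{proof}

We come to the monotonicity formula. For $a\in\mathcal E$, let $Y$ have law $Q_0$, with density $q$ and distribution function $F$. Put $\zeta:=G^{-1}\circ F$ on $M$, so that $\zeta(Y)$ is standard normal. Define
\begin{align*}
J(a)&:=-\E\int_0^Y\log q(x)\,dx-\frac12\int_M\zeta(x)\gamma(\zeta(x))\,dx,\\
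\delta(a)&:=1-\E[Y\zeta(Y)]=\tfrac12\E(Y-\zeta(Y))^2 .
\end{align*}
Reflection changes the sign of $J$ and preserves $\delta$. Moreover $\delta(a)=0$ only if $Q_0$ is normal, that is, only if $a=0$.

\begin{lemma}\label{Lmono}
The functions $J$ and $\delta$ are continuous on $\mathcal E$. For $a\in\mathcal E$ and $u\in\R$,
\begin{equation}\label{mono}
\frac d{du}\Big(e^{\varphi(u)}J(S_ua)\Big)\ge e^{\varphi(u)}\big(\log c+\delta(S_ua)\big).
\end{equation}
\end{lemma}

\begin{proof}
\textit{Step 1: integrability.} Let $\omega(x):=\E[Y1_{\{Y>x\}}]$. This is a probability density on $M$, the zero bias density of \cite{GR}. By Fubini's theorem,
\begin{equation}\label{zb}
\E[Yf(Y)]=\int_M\omega f'\,dx
\end{equation}
for smooth $f$ on $M$ such that $\int\omega|f'|<\infty$, or such that $f$ is increasing and $\E|Yf(Y)|<\infty$.

At $x=x_v$ write $D=D(v,0)$. We have $-\log q(x)=D+\varphi(v)+\log(\sqrt{2\pi}/c)$, so $|\log q|\le C(1+D)$ by (\ref{Dlow}). Let $T$ equal $1-F$ for $x>0$ and $F$ for $x\le0$. Chernoff's bound gives $T\le e^{-D}$, and the Cauchy--Schwarz inequality gives $\omega^2\le G(-|\zeta|)\le T$. Hence each of
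\[
T|\log q|,\qquad\omega|\log q|,\qquad(1+\zeta^2)\omega,\qquad(1+|\zeta|)\gamma(\zeta)
\]
is at most $Ce^{-D/4}\le Ce^{-(|x|+|v|)/C}$. The first term of $J$ equals $-\int_M\operatorname{sgn}(x)\,T\log q\,dx$, and $\E[Y\zeta(Y)]=\int_M\gamma(\zeta)\,dx$. The contribution of $|v|\le U$ to these integrals and to the second term of $J$ is continuous in $a$. The rest is uniformly small for large $U$. So $J$ and $\delta$ are finite and continuous.

\textit{Step 2: differentiation.} By shifting, it is enough to prove (\ref{mono}) at $u=0$, where $dt_u/du=1$. Write $t=t_u$, and let $\E_t$, $q_t$, $F_t$, $\zeta_t$ refer to $Q_u$. Put $H(y):=-\int_0^y\log q$. An affine change of variable, and the identity $\log q_t(x)=\log q(x)+tx-\kappa(t)$, give
\begin{align*}
e^{\varphi(u)}J(S_ua)&=-\E_t\int_{\kappa'(t)}^Y\log q_t\,dx-\frac12\int_M\zeta_t\gamma(\zeta_t)\,dx\\
&=\E_tH(Y)-H(\kappa'(t))-\frac{t\kappa''(t)}2-\frac12\int_M\zeta_t\gamma(\zeta_t)\,dx .
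\end{align*}
Step 1, applied to $S_ua$ for $u$ near $0$, justifies differentiation under the integrals. At $t=0$ we have $\partial_tF_t=-\omega$, and so $\partial_t(\zeta_t\gamma(\zeta_t))=(\zeta^2-1)\omega$. By (\ref{zb}), the derivative at $0$ is
\[
-\int\omega\log q+\log q(0)-\frac12-\frac12\int(\zeta^2-1)\omega
=\log q(0)-\int\omega\Big(\log q+\frac{\zeta^2}2\Big).
\]
Now $q=\gamma(\zeta)\zeta'$ and $q(0)=c/\sqrt{2\pi}$. So the derivative equals $\log c-\int\omega\log\zeta'$. By Jensen's inequality and (\ref{zb}),
\[
-\int\omega\log\zeta'\ge-\log\int\omega\zeta'=-\log\E[Y\zeta(Y)]\ge\delta(a).\qedhere
\]
\end{proof}

The next proof uses two classical inequalities. The functional Blaschke--Santal\'o inequality \cite{Ball,AKM} states that $\int e^{-V}\int e^{-V^*}\le2\pi$ for every even convex $V:\R\to(-\infty,\infty]$ with $0<\int e^{-V}<\infty$. The Pr\'ekopa--Leindler inequality \cite{Gar} states that $(\int f_0)^2\ge\int f_1\int f_2$ for nonnegative measurable functions such that $f_0(\frac{y+z}2)^2\ge f_1(y)f_2(z)$ for all $y,z$.

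\begin{lemma}\label{Lc}
We have $c=1$.
\end{lemma}

\begin{proof}
Suppose $c\ne1$, and let $\epsilon$ be the sign of $c-1$. We claim that for all $a\in\mathcal E$ and $U>0$,
\begin{equation}\label{iso}
y(U):=\int_{-U}^Ue^{\epsilon\varphi}\le C\big(e^{\epsilon\varphi(U)}+e^{\epsilon\varphi(-U)}\big)=Cy'(U).
\end{equation}
Since $y(1)\ge2e^{-\Lambda}$, this forces $y'(U)\to\infty$ uniformly on $\mathcal E$, contrary to Lemma \ref{Lgrow}.

If $c>1$, then (\ref{iso}) follows by integrating (\ref{mono}), because $J$ is bounded.

Let $c<1$. Put $B:=[t_{-U},t_U]$, so that $|B|=y(U)$, and $f_x(t):=\exp(tx-\kappa(t)-\kappa^*(x))$. We first show that
\begin{equation}\label{L2}
\int_M\Big(\int_Bf_x(t)\,dt\Big)^2dx\le2\pi|B| .
\end{equation}
For $w\in B$ let $V_0(r):=2\kappa(w+r)-2\kappa(w)$ and $V(r):=\frac12(V_0(r)+V_0(-r))$. Then
\[
f_x(w+r)f_x(w-r)=e^{-V(r)}e^{-V_0^*(2x)} .
\]
Expanding the square, the left side of (\ref{L2}) is at most $\int_B\big(\int e^{-V}\int e^{-V_0^*}\big)dw$. We have $V^*(\frac{y+z}2)\le\frac12(V_0^*(y)+V_0^*(-z))$, so $\int e^{-V_0^*}\le\int e^{-V^*}$ by the Pr\'ekopa--Leindler inequality. The Blaschke--Santal\'o inequality now gives (\ref{L2}).

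At $x=x_v$, the Esscher transform of $Q_0$ with parameter $t$ has density $ce^{-\varphi(v)}f_x(t)/\sqrt{2\pi}$. For $t\in B$, its mass outside $[x_{-U},x_U]$ is at most $f_{x_{-U}}(t)+f_{x_U}(t)$, by Chernoff's bound. Integrating its total mass over $t\in B$, we find
\[
|B|\le\frac c{\sqrt{2\pi}}\int_{x_{-U}}^{x_U}e^{-\varphi(v)}\Big(\int_Bf_x\,dt\Big)dx+\int_B\big(f_{x_{-U}}+f_{x_U}\big)dt .
\]
Since $\int_{x_{-U}}^{x_U}e^{-2\varphi(v)}dx=|B|$, the first term is at most $c|B|$ by (\ref{L2}) and the Cauchy--Schwarz inequality. By (\ref{kap}) and convexity, $\int e^{-\kappa}\le C$. Applied to $S_{\pm U}a$, this reads $\int f_{x_{\pm U}}dt\le Ce^{-\varphi(\pm U)}$. As $c<1$, (\ref{iso}) follows.
\end{proof}

The next two Lemmas concern exact profiles near $0$. Let $\gamma_\lambda$ be the centered normal density with variance $\lambda$, and put $k:=2\int_0^1\lambda\gamma_\lambda\,d\lambda$. This is a probability density with Gaussian decay, and its Fourier transform is strictly positive. For $a\in\mathcal E$ define
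\[
b:=k*a,\qquad a^\sharp(u):=\max_{|v|\le1}|a(u+v)|,\qquad A(u):=\int_\R\frac{a^\sharp(u+v)}{(1+|v|)^3}\,dv .
\]
The last kernel has integral $1$, and
\begin{equation}\label{poly}
|a(u+v)|\le4A(u)(1+|v|)^3,\qquad A(u+v)\le A(u)(1+|v|)^3 .
\end{equation}

\begin{lemma}\label{Lloc}
For every $\eta>0$ there is $\varepsilon>0$ such that, if $a\in\mathcal E$ and $A(u)\le\varepsilon$, then
\[
\max_{|v|\le1}|a(u+v)-b(u)|\le\eta A(u),\qquad\Big|b'(u)-\frac{b(u)^2}3\Big|\le\eta A(u)^2 .
\]
\end{lemma}

\begin{proof}
We may take $u=0$ and $A:=A(0)>0$.

\textit{Step 1: expansion.} The terms of first and second order in $D(v,0)$ are
\[
D_1(v):=\int_0^vr(v-r)a(r)\,dr,\qquad D_2(v):=\frac12\int_0^v\!\!\int_0^w(\varphi(w)-\varphi(r))^2dr\,dw .
\]
By (\ref{poly}), for all $v$,
\[
|\varphi(v)|\le CA(1+|v|)^4,\quad|D_1(v)|\le CA(1+|v|)^6,\quad|D_2(v)|\le CA^2(1+|v|)^{10}.
\]
Hence for small $A$ and $|v|\le A^{-1/10}$ we have $x_v=v+O(A(1+|v|)^5)$ and
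\[
e^{-D(v,0)}=e^{-v^2/2}\Big(1-D_1-D_2+\tfrac12D_1^2+O\big(A^3(1+|v|)^{18}\big)\Big).
\]
By Chernoff's bound, the remaining values of $v$ carry mass at most $2\exp(-A^{-1/5}/3)$. Since $c=1$, equation (\ref{exact}) becomes
\begin{equation}\label{exp}
\int\gamma D_1=\int\gamma\big(\tfrac12D_1^2-D_2\big)+O(A^3).
\end{equation}
As $\E Y^8\le C$, the same expansion gives $\E Y^4=3+O(A)$.

Put $\Psi(r):=\int_{|r|}^\infty(v-|r|)\gamma(v)\,dv=\frac12\int_0^1\gamma_\lambda(r)\,d\lambda$. Then $k'(r)=-4r\Psi(r)$, and so
\[
\int\gamma D_1=\int r\Psi(r)a(r)\,dr=\frac{b'(0)}4 .
\]
With (\ref{exp}) and (\ref{diff}), we conclude that wherever $A(u)$ is small,
\begin{equation}\label{rough}
|b'(u)|\le CA(u)^2,\qquad|a'(u)|\le CA(u).
\end{equation}

\textit{Step 2: rescaling.} Let $a_n\in\mathcal E$ with $0<A_n:=A_n(0)\to0$. By (\ref{poly}) and (\ref{rough}), a subsequence of $a_n/A_n$ converges locally uniformly to a function $\alpha$ of polynomial growth, and $k*\alpha$ is constant. The Fourier transform of $k$ is smooth and has no real zero. So that of $\alpha$ is supported at the origin, and $\alpha$ is a polynomial. Convolution with $k$ preserves the leading term, so $\alpha$ is constant. Thus $b_n(0)/A_n\to\alpha$, and by (\ref{exp}) and dominated convergence,
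\[
\frac{b_n'(0)}{A_n^2}\longrightarrow4\alpha^2\int\Big(\frac{v^6}{72}-\frac{v^4}{24}\Big)\gamma(v)\,dv=\frac{\alpha^2}3 .
\]
Both inequalities therefore hold eventually along the subsequence. This excludes a sequence of counterexamples.
\end{proof}

\begin{lemma}\label{Lhalf}
There is $\varepsilon_0>0$ such that, if $a\in\mathcal E$ and $|a|\le\varepsilon_0$ on $[0,\infty)$, then $\varphi$ is bounded above on $[0,\infty)$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{Lloc} with $\eta=1/2400$, and put $\varepsilon_0:=\varepsilon/2$. There is $u_0$ such that $A\le\varepsilon$ on $[u_0,\infty)$. We claim that $b\le A/8$ there.

Suppose that $b(u_1)>A(u_1)/8$ with $u_1\ge u_0$. Let $\bar b>0$ and $\bar A$ be the suprema of $|b|$ and $A$ on $[u_1,\infty)$. Splitting the integral which defines $A$ at the point $u_1$, we get
\[
\bar A\le A(u_1)+\sup_{u\ge u_1}a^\sharp(u)\le8\bar b+\bar b+\eta\bar A ,
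\]
so $\bar A\le10\bar b$. At every $u\ge u_1$ with $|b(u)|\ge\bar b/2$ we then have
\[
b'(u)\ge\bar b^2/12-100\eta\bar b^2=\bar b^2/24 .
\]
If $b$ ever reached $\bar b/2$, it would increase without bound. Since it starts from a positive value, it cannot descend to $-\bar b/2$ either. So $|b|<\bar b/2$ on $[u_1,\infty)$, which is absurd. The claim is proved.

On $[u_0,\infty)$ we now have $\max\{a,0\}\le A/4$ and $a^\sharp\le|a|+2\eta A$. The kernel defining $A$ has a finite first moment, so $\int_{u_0}^UA\le\int_{u_0}^Ua^\sharp+C$ for all $U\ge u_0$. Hence $\int_{u_0}^U|a|\ge(1-2\eta)\int_{u_0}^UA-C$, and
\[
\int_{u_0}^Ua=2\int_{u_0}^U\max\{a,0\}-\int_{u_0}^U|a|\le\Big(2\eta-\frac12\Big)\int_{u_0}^UA+C\le C .\qedhere
\]
\end{proof}

The last Lemma is independent of the preceding ones. For a continuous $W:\R\to[0,\infty)$ and a point $t$ with $W(t)>0$, define
\[
D_W(u,t):=\int_t^u\frac{v-t}{W(v)^2}\,dv\in[0,\infty],\qquad R_W(t):=\frac{W(t)}{\sqrt{2\pi}}\int_\R\frac{1-e^{-D_W(u,t)}}{(u-t)^2}\,du .
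\]
At corresponding points, $R_W$ is unchanged by reflection and by the rescalings $W\mapsto W(t+\lambda\,\cdot)/\lambda$, $\lambda>0$. It equals $1$ when $W$ is constant. Let $\ell(u):=\max\{1+\beta u,0\}$ with $\beta>0$, and put $\alpha:=\beta^{-2}$. Integration by parts and the substitution $z=\alpha/\ell(u)$ give
\begin{equation}\label{stir}
R_\ell=\frac{\Gamma(\alpha+1)}{\sqrt{2\pi\alpha}\,\alpha^\alpha e^{-\alpha}}>1,\qquad R_\ell=1+\frac{\beta^2}{12}+O(\beta^4)\quad\text{as }\beta\to0 .
\end{equation}

\begin{lemma}\label{LW}
\textup{(a)} If $W(t)=O(t)$ as $t\to\infty$, and $R_W(t)\le1+o(1)$ as $t\to\infty$ within $\{W>0\}$, then $W(t)=o(t)$.

\textup{(b)} If $W$ is Lipschitz and $R_W\le1$ on $\{W>0\}$, then $W$ is constant.
\end{lemma}

\begin{proof}
(a) Suppose $\beta:=\limsup W(t)/t>0$, and take $t_n\to\infty$ with $W(t_n)/t_n\to\beta$. The functions $W_n(u):=W(t_n+uW(t_n))/W(t_n)$ are at most $(1+o(1))\ell(u)$, locally uniformly in $u>-1/\beta$. Since $D_{W_n}(u,0)$ is monotone on each half line, $\liminf D_{W_n}(u,0)\ge D_\ell(u,0)$ for all $u$. Fatou's lemma gives $\liminf R_W(t_n)\ge R_\ell>1$, a contradiction.

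(b) By (a), $W(u)=o(|u|)$ at both ends. If $W$ is not constant, translate it so that $W(0)<\sup W$. As $\beta\downarrow0$, the number $\lambda_\beta:=\max_u(W(u)-\beta|u|)$ increases to $\sup W$. Replace $W$ by $W(\lambda_\beta\,\cdot)/\lambda_\beta$, which has the same Lipschitz constant. There are $\eta,\rho\in(0,1)$, independent of small $\beta$, such that
\[
W\le1-\eta\ \text{ on }[-\rho,\rho],\qquad W(u)\le1+\beta|u|\ \text{ on }\R ,
\]
with equality in the second relation at some $u_1$. After a reflection, $u_1>\rho$.

For $u\ge0$ we have $D_W(u,u_1)\ge D_\ell(u,u_1)$. For $0\le r\le\beta^{-1/4}$ and small $\beta$,
\[
D_W(-r,u_1)-D_\ell(-r,u_1)\ge\eta\int_0^\rho(u_1-v)\,dv-5\beta\int_0^rv(u_1+v)\,dv\ge0 ,
\]
because the first term is at least $\eta\rho u_1/2$ and the second is at most $5(\beta^{1/2}u_1+\beta^{1/4})$. For $r\ge\beta^{-1/4}$, the bound $W(u)\le1+\beta|u|$ gives $D_W(-r,u_1)\ge\beta^{-1/2}/4$. Therefore
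\[
R_W(u_1)\ge R_\ell-\frac{1+\beta u_1}{\beta^{-1/4}+u_1}\exp(-\beta^{-1/2}/4)\ge R_\ell-\exp(-\beta^{-1/2}/4).
\]
By (\ref{stir}) this exceeds $1$ for small $\beta$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Suppose first that $a_X\to0$. The functions $t_v$, $x_v$, $\kappa(\lambda)$ and $D(v,0)$ attached to $S_\tau a_X$ then converge locally uniformly to $v$, $v$, $\lambda^2/2$ and $v^2/2$. So $\E e^{\lambda Z_t}\to e^{\lambda^2/2}$. By (\ref{tilt}), $\nu((m_\tau,m_{\tau+h}])$ tends to $\int_0^he^{v^2/2}\gamma(v)\,dv$, which is (\ref{H}) with $c=1$.

Conversely, assume (\ref{H}). By Lemma \ref{Lc}, $c=1$. By Lemma \ref{Lmono}, for each $a\in\mathcal E$ the function $e^{\varphi(u)}J(S_ua)$ is nondecreasing. We must show that $\Omega=\{0\}$.

\textit{Step 1: $\min_\Omega J\le0\le\max_\Omega J$.} Suppose $J>0$ on $\Omega$. As $J(0)=0$, we have $0\notin\Omega$. By compactness, $J$ and $\delta$ lie between two positive constants on $\Omega$. By (\ref{mono}), the derivative of $\varphi(u)+\log J(S_ua)$ is then bounded below by a positive constant. So for some $U$ we have $\varphi(U)\ge1$ throughout $\Omega$, contrary to Lemma \ref{Lgrow}. If $J<0$ on $\Omega$, reflection gives $\varphi(-U)\ge1$ and the same contradiction.

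\textit{Step 2: for small $\varepsilon>0$, no $a\in\mathcal E$ satisfies $J(a)=\varepsilon$ and $J(S_ua)\le\varepsilon$ for all $u\ge0$.} Let $a$ be such a profile. By monotonicity,
\begin{equation}\label{flux}
\varepsilon\le e^{\varphi(u)}J(S_ua)\le\varepsilon e^{\varphi(u)}\qquad(u\ge0).
\end{equation}
Integrating (\ref{mono}) gives $\int_u^{u+1}\delta(S_va)\,dv\le e^{2\Lambda}\varepsilon$ for $u\ge0$. On the compact set $\mathcal E$ the continuous function $\delta$ vanishes only at $0$. Hence, if $\varepsilon$ is small enough, $|a|\le\varepsilon_0$ on $[0,\infty)$. By Lemma \ref{Lhalf}, $\varphi$ is bounded above there, and by (\ref{flux}) it is nonnegative. Then (\ref{mono}) gives $\int_0^\infty\delta(S_va)\,dv<\infty$. By compactness again, $S_ua\to0$, and so $J(S_ua)\to0$. Since $\varphi$ is bounded above, this contradicts (\ref{flux}).

\textit{Step 3: $J=0$ on $\Omega$.} By Tietze's theorem, extend $J$ continuously from $\mathcal E$ to all profiles, and put $j(\tau):=J(S_\tau a_X)$. The limit values of this continuous function as $\tau\to\infty$ form the set $J(\Omega)$.

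Suppose $\max_\Omega J>0$, and choose $0<\varepsilon<\max_\Omega J$ small enough for Step 2. By Step 1, $\liminf j\le0$. So there are $\tau_n<\tau_n'$, tending to infinity, with
\[
j(\tau_n)=\varepsilon,\qquad j\le\varepsilon\ \text{ on }[\tau_n,\tau_n'],\qquad j(\tau_n')\le1/n .
\]
Along a subsequence, $S_{\tau_n}a_X\to a\in\Omega$ and $\tau_n'-\tau_n\to U\in[0,\infty]$. Then $J(a)=\varepsilon$. If $U$ were finite we would have $J(S_Ua)\le0$, which monotonicity forbids. So $J(S_ua)\le\varepsilon$ for all $u\ge0$, contrary to Step 2.

If $\min_\Omega J<0$, choose in the same way $\tau_n'<\tau_n$, tending to infinity, with $j(\tau_n')\ge-1/n$, $j\ge-\varepsilon$ on $[\tau_n',\tau_n]$ and $j(\tau_n)=-\varepsilon$. The reflection of a limit of $S_{\tau_n}a_X$ again contradicts Step 2.

Thus $J$ vanishes on the shift invariant set $\Omega$. By (\ref{mono}) so does $\delta$. Hence $\Omega=\{0\}$, that is, $a_X\to0$.
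\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
The first assertion follows from Lemma \ref{Lcases} and Theorem \ref{T1}. In Case \ref{C2}, choose $\tau_0>0$ such that $|a_X|\le\frac12$ on $[\tau_0,\infty)$. Let $D$ and $\varphi$ be attached to $S_\tau a_X$. For an integer $n=m_{\tau+v}\ge m_{\tau_0}$,
\[
s_\tau P^\tau(\{n\})=\frac{P(X=n)}{\hat p(n)}\,\frac{e^{-D(v,0)-\varphi(v)}}{\sqrt{2\pi}},\qquad\frac{n-m_\tau}{s_\tau}=x_v .
\]
For bounded $v$, the first quantity is $\gamma(x_v)+o(1)$. By (\ref{Dlow}) with $\Lambda=\frac12$, it is always at most $Ce^{-3|v|/2}$. For $n<m_{\tau_0}$, Chernoff's bound gives $s_\tau P^\tau(\{n\})\le Ce^{\tau/2}e^{-2\tau}$. These three estimates prove (\ref{LLT}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
By (\ref{ratio}), (iii) implies (ii), and (ii) implies (i).

Assume (i). By Theorem \ref{T2}, $p\sim e^{-g}$ with $g:=-\log\hat p$, and $\E Z_t^3\to0$, $\E Z_t^4\to3$. By (\ref{diff}), $a_X$ and $a_X'$ tend to $0$, and
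\[
g''(m_\tau)=\frac{1+a_X'(\tau)-a_X(\tau)^2}{s_\tau^2}\sim\frac1{s_\tau^2}.
\]
Since $ds/dm=a_X\to0$, $s$ is a self-neglecting function of $m$. So is $1/\sqrt{g''}$, and (iv) holds.

For completeness we recall the known argument from (iv) to (iii). Since $t^+=\infty$, we have $g'\to\infty$. By self-neglect, $K(\hat x+y\hat\sigma,t)-K(\hat x,t)\to-y^2/2$ locally uniformly. By concavity this difference is at most $C-|y|$, as long as $\hat x+y\hat\sigma$ lies in a half line $[x_0,\infty)$ on which $g$ is convex and $\frac12\le pe^{g}\le2$. The contribution of $(-\infty,x_0]$ to $\int(1+(x-\hat x)^2/\hat\sigma^2)e^{tx}P(dx)$ is $O(e^{-t})$ times that of $[x_0+1,x_0+2]$. Dominated convergence now gives (\ref{Abel}) with $c=1$, together with $m(t)=\hat x+o(\hat\sigma)$ and $s(t)\sim\hat\sigma$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Sufficiency, with $c=1$, has just been shown. Assume (\ref{Abel}). Continue $g$ to the left of some large point as a quadratic, so that it is $C^2$ on $\R$ with $g''>0$ and $g'(\R)=\R$. Then $\Phi(t)\sim e^{K(\hat x,t)}L(t)$, where
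\[
L(t):=\int_\R f(y)\,dy,\qquad f(y):=\exp\big(K(\hat x+y,t)-K(\hat x,t)\big).
\]
Put $w(t):=1/\hat\sigma=\psi'(t)^{-1/2}$. Substituting $\hat x+y=\psi(u)$ and integrating by parts, we find $w(t)L(t)=\sqrt{2\pi}R_w(t)$. So $R_w(t)\to c$.

By concavity, $f(y+z)\le f(y)f(z)$ when $y$ and $z$ have the same sign. Integrating over such pairs gives $|L'(t)|=|\int yf(y)\,dy|\le L(t)^2$. Thus $w\sim w_0$, where $w_0:=c\sqrt{2\pi}/L$ is Lipschitz.

We first show that $c\le1$. Since $\int^\infty w^{-2}=\infty$, there are $T_n\to\infty$ with $w_0(T_n)\le T_n/(4n)$. Let $t_n$ minimize $w_0(t)+|t-T_n|/n$, as in Ekeland's variational principle. Then $t_n\ge3T_n/4$, $w_0(t_n)=o(t_n)$, and $w_0(t)\ge w_0(t_n)-|t-t_n|/n$ for all $t$. So the functions
\begin{equation}\label{Wn}
W_n(u):=w(t_n+uw(t_n))/w(t_n)
\end{equation}
are at least $1-o(1)$ locally uniformly. The integrand in $R_{W_n}(0)$ is at most $u^{-2}$, and hence $c=\lim R_{W_n}(0)\le1$.

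By Lemma \ref{LW}(a), $w(t)=o(t)$. Now let $t_n\to\infty$ be arbitrary. A subsequence of (\ref{Wn}) converges locally uniformly to a Lipschitz function $W\ge0$ with $W(0)=1$. By Fatou's lemma, $R_W\le c\le1$ on $\{W>0\}$. Lemma \ref{LW}(b) gives $W=1$. Thus $w$ is self-neglecting, and locally uniformly in $u$,
\[
\psi(t+uw(t))=\hat x+(u+o(1))\hat\sigma,\qquad\sigma\big(\psi(t+uw(t))\big)\sim\hat\sigma .
\]
The left side of the first relation tends to infinity for every $u$, so $\hat\sigma=o(\hat x)$. Therefore $\sigma$ is self-neglecting, and $c=1$ by sufficiency.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKM} S. Artstein-Avidan, B. Klartag and V. Milman. The Santal\'o point of a function, and a functional form of the Santal\'o inequality. \emph{Mathematika}, 51:33--48, 2004.

\bibitem{BKR93} A. A. Balkema, C. Kl\"uppelberg and S. I. Resnick. Densities with Gaussian tails. \emph{Proc. London Math. Soc. (3)}, 66:568--588, 1993.

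\bibitem{BKR99} A. A. Balkema, C. Kl\"uppelberg and S. I. Resnick. Limit laws for exponential families. \emph{Bernoulli}, 5:951--968, 1999.

\bibitem{BKR03} A. A. Balkema, C. Kl\"uppelberg and S. I. Resnick. Domains of attraction for exponential families. \emph{Stochastic Process. Appl.}, 107:83--103, 2003.

\bibitem{BKS} A. A. Balkema, C. Kl\"uppelberg and U. Stadtm\"uller. Tauberian results for densities with Gaussian tails. \emph{J. London Math. Soc. (2)}, 51:383--400, 1995.

\bibitem{Ball} K. Ball. \emph{Isometric problems in $\ell_p$ and sections of convex sets}. PhD thesis, University of Cambridge, 1986.

\bibitem{BNK} O. E. Barndorff-Nielsen and C. Kl\"uppelberg. A note on the tail accuracy of the univariate saddlepoint approximation. \emph{Ann. Fac. Sci. Toulouse Math. (6)}, 1:5--14, 1992.

\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

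\bibitem{BBC} M. Biret, M. Broniatowski and Z. Cao. A sharp Abelian theorem for the Laplace transform. arXiv:1309.6267.

\bibitem{BJ} P. Bl\ae sild and J. L. Jensen. Saddlepoint formulas for reproductive exponential models. \emph{Scand. J. Statist.}, 12:193--202, 1985.

\bibitem{BC} M. Broniatowski and Z. Cao. Light tails: Gibbs conditional principle under extreme deviation. arXiv:1305.3482.

\bibitem{D54} H. E. Daniels. Saddlepoint approximations in statistics. \emph{Ann. Math. Statist.}, 25:631--650, 1954.

\bibitem{D80} H. E. Daniels. Exact saddlepoint approximations. \emph{Biometrika}, 67:59--63, 1980.

\bibitem{FY} P. D. Feigin and E. Yashchin. On a strong Tauberian result. \emph{Z. Wahrsch. Verw. Gebiete}, 65:35--48, 1983.

\bibitem{FM} J. L. Fern\'andez and V. J. Maci\'a. Large powers asymptotics, Khinchin families and Lagrangian distributions. arXiv:2201.11746.

\bibitem{Gar} R. J. Gardner. The Brunn--Minkowski inequality. \emph{Bull. Amer. Math. Soc.}, 39:355--405, 2002.

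\bibitem{GR} L. Goldstein and G. Reinert. Stein's method and the zero bias transformation with application to simple random sampling. \emph{Ann. Appl. Probab.}, 7:935--952, 1997.

\bibitem{GH} P. Gr\"unwald and P. Harremo\"es. Regret and Jeffreys integrals in exp.\ families. arXiv:0903.5399.

\bibitem{H56} W. K. Hayman. A generalisation of Stirling's formula. \emph{J. Reine Angew. Math.}, 196:67--95, 1956.

\bibitem{J88} J. L. Jensen. Uniform saddlepoint approximations. \emph{Adv. in Appl. Probab.}, 20:622--634, 1988.

\end{thebibliography}
\end{document}
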